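# Treatment time over long horizons in the sparse optimal control of a phase field tumor growth model with logarithmic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how long an optimal therapy lasts in a viscous Cahn–Hilliard tumor growth model with chemotaxis and logarithmic potential. The cost contains an $L^1$ term with weight $\kappa$, and the horizon $T$ is large. We assume that the proliferation function is positive, that the drug efficacy $h$ depends only on position, and that the target is a constant outside the bistable range of the model. The initial state need not be close to the target. If the most efficient way of removing mass is available on a set of positive measure, every optimal control vanishes after a time $O(\log T)$. Otherwise, the treatment time is asymptotically at most an explicit function $\Theta(T)$. This bound is attained for every initial state with more mass than the target, once $\kappa$ exceeds a threshold depending on the data. The function $\Theta$ depends neither on $\kappa$ nor on the initial state. For nondegenerate interior maxima of $h$, it is asymptotic to a multiple of $T^{3/7}$. In this regime we also determine the late dose and the residual tumor, both of which are proportional to $\kappa$. The limiting optimal controls for $T=\infty$ never switch off.

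**Key words:** Optimal control, tumor growth models, logarithmic potentials, sparsity, treatment time, turnpike property

**MSC2020 Subject Classification:** 35B40, 35K57, 37N25, 49J20, 49K20.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded connected open set with smooth boundary $\Gamma$, and let $\partial_{\mathbf n}$ be the outward normal derivative. For a horizon $T>0$ we write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. Given positive constants $\alpha,\beta,\chi$, we are concerned with the following problem.

**(CP)** Minimize

$$J_T(\mathbf u)=\frac{b_1}2\iint_Q|\varphi-\widehat\varphi|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\widehat\varphi|^2+\frac{b_3}2\iint_Q(u_1^2+u_2^2)+\kappa\iint_Q(|u_1|+|u_2|)\tag{1.1}$$

subject to the state system

$$\alpha\partial_t\mu+\partial_t\varphi-\Delta\mu=P(\varphi)(\sigma+\chi(1-\varphi)-\mu)-h(x)u_1\quad\text{in }Q,\tag{1.2}$$

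$$\beta\partial_t\varphi-\Delta\varphi+F'(\varphi)=\mu+\chi\sigma\quad\text{in }Q,\tag{1.3}$$

$$\partial_t\sigma-\Delta\sigma=-\chi\Delta\varphi-P(\varphi)(\sigma+\chi(1-\varphi)-\mu)+u_2\quad\text{in }Q,\tag{1.4}$$

$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\sigma=0\ \text{ on }\Sigma,\qquad(\mu,\varphi,\sigma)(0)=(\mu_0,\varphi_0,\sigma_0)\ \text{ in }\Omega,\tag{1.5}$$

and to the control constraint

$$\underline u_i\le u_i\le\overline u_i\quad\text{a.e. in }Q,\quad i=1,2.\tag{1.6}$$

The system is a relaxed form of the model of Hawkins-Daarud, van der Zee and Oden [10]. The unknowns are the tumor fraction $\varphi$, with $\varphi=-1$ in healthy tissue, the chemical potential $\mu$, and the nutrient $\sigma$. The function $P$ describes proliferation. The control $u_1$ is a cytotoxic drug with local efficacy $h$, and $u_2$ acts on the nutrient. The potential is $F=F_1+F_2$, with $F_2$ smooth and, typically,

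$$F_1(v)=(1+v)\ln(1+v)+(1-v)\ln(1-v).\tag{1.7}$$

Problem (CP) is the one studied by Sprekels and Tröltzsch [19], here with a constant target $\widehat\varphi$ and a time-independent efficacy.

The $L^1$ term, used in elliptic control by Stadler [20], is meant to spare the patient unnecessary treatment. The most direct measure of its success is the *treatment time* of an optimal control,

$$t_T:=\sup\{t\in[0,T]:\ \mathbf u(\cdot,t)\neq0\},\qquad\sup\emptyset:=0.\tag{1.8}$$

The existing theory for this model concerns a fixed horizon. Well-posedness and second-order conditions without sparsity are due to Colli, Signori and Sprekels [5]. Sparsity was introduced in [18], and second-order sufficient conditions for the sparse problem were proved in [19]; see [4] for a recent variant. For fixed $T$, optimal controls vanish when $\kappa$ is large [18]. In [8, 17, 2], a final time is made a decision variable and is penalized separately. Long-time dynamics of related systems are studied in [3, 2].

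For long horizons, the known results suggest that a sparse therapy ends at a time that does not grow with $T$. Casas and Kunisch [1] proved that infinite-horizon sparse controls of semilinear parabolic equations shut down once the state is close to a stable equilibrium. Related results for finite-dimensional systems are in [11, 7, 14]; the paper [7] also gives a polynomial estimate in $T$. For smooth stabilizable and detectable problems, one expects the exponential turnpike property [16, 22]. Slower rates are known for weakly controlled hyperbolic equations [9] and for certain finite-dimensional problems [21]. We know of no result that determines the growth of $t_T$ in a sparse parabolic control problem.

The purpose of this paper is to determine it for (CP). The answer differs from the above picture because of the mass balance

$$\frac d{dt}\int_\Omega(\alpha\mu+\varphi+\sigma)=-\int_\Omega(hu_1-u_2).\tag{1.9}$$

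Excess mass disappears only through treatment, and the $L^1$ term drives the treatment to the places where removal is cheapest. Put $h^*:=\max h$. The decisive condition is

**(H)** The set $\{h=h^*\}$ has measure zero, and either $\underline u_2=0$ or $h^*>1$.

It says that the drug, at its best sites, is the most efficient way to remove mass, and that these sites form a null set. With the constant $\gamma>0$ defined in (2.3), let

$$A(s):=\int_\Omega(h-h^*+s)_+^2,\qquad\Theta(T):=\frac1{h^*}\int_0^{h^*}\frac{ds}{\sqrt{T^{-2}+\gamma b_3^{-1}A(s)}}.\tag{1.10}$$

Our standing assumptions are listed in Section 2. The main restrictions are that $P>0$ on $(-1,1)$, that $\underline u_i\le0<\overline u_i$, and that $\widehat\varphi$ lies outside the bistable range. For (1.7), every target close enough to $-1$ qualifies. We prove the following for global minimizers, without assuming uniqueness or any second-order condition.

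- For every initial state and every $\kappa>0$, we have $t_T=O(\log T)$ if (H) fails, and $t_T\le(1+o(1))\Theta(T)$ if (H) holds (Theorem 3.4).
- Suppose that (H) holds and that the initial state has more mass than the target. Then $t_T\sim\Theta(T)$ for every sufficiently large fixed $\kappa$. The late dose and the residual tumor have explicit asymptotic profiles, both proportional to $\kappa$ (Theorem 3.5).
- If, in addition, the maxima of $h$ are interior and nondegenerate, then $t_T\sim\mathrm{const}\cdot T^{3/7}$, and $\varphi-\widehat\varphi$ decays like $t^{-7/3}$ for $1\ll t\ll t_T$ (Corollary 3.6).

Thus, under these hypotheses and to leading order as $T\to\infty$, a large sparsity parameter produces the longest treatment that is possible for any $\kappa$. Increasing it further does not shorten the treatment, but raises both the late dose and the residual tumor. The limiting controls for $T=\infty$ never switch off (Corollary 3.7).

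The proof reduces the optimality system to two scalar quantities, the excess mass $m$ and its marginal cost $c$. They satisfy approximately $m'=-\Phi'(c)$, $c'=-\gamma m$ and $c(T)=0$, where $\Phi$ vanishes below a treatment threshold. The main work is to justify this reduction uniformly in $T$ and for large initial data. We use three known ideas: comparison with a stabilizing control, as in turnpike theory [16]; Datko's passage from integral bounds to exponential decay [6]; and the alternative between neutral and stable modes from blow-up analysis [13].

Section 2 lists the assumptions and gives estimates for the state system that are uniform in time. Section 3 treats the control problem and contains the main results. Two auxiliary lemmas are proved in the Appendix.

We write $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W_0=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. The norm of $L^k(\Omega)$ and of its powers is $\|\cdot\|_k$, with $\|\mathbf u\|_1=\|u_1\|_1+\|u_2\|_1$. The mean of $v$ over $\Omega$ is $\langle v\rangle$. The letter $C$ denotes constants that never depend on $T$ or on the choice of the control. Dependence on $\kappa$ is specified where it matters.

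## 2 General setting and properties of the state system

Set $G(v):=F(v)-\frac{\chi^2}2(1-v)^2$. We work under the following assumptions.

**(A1)** The constants $\alpha,\beta,\chi$ are positive.

**(A2)** $F=F_1+F_2$, where $F_2\in C^5(\mathbb R)$ has a Lipschitz derivative. The function $F_1:\mathbb R\to[0,+\infty]$ is convex, lower semicontinuous and of class $C^5$ on $(-1,1)$. Moreover, $F_1(0)=0$ and $F_1'(v)\to\pm\infty$ as $v\to\pm1$.

**(A3)** $P\in C^3(\mathbb R)\cap W^{3,\infty}(\mathbb R)$ is nonnegative, and positive on $(-1,1)$. The function $h\in C^0(\overline\Omega)$ is nonnegative, with $h^*>0$.

**(A4)** $\mu_0,\sigma_0\in V\cap C^0(\overline\Omega)$, $\varphi_0\in W_0$, and $\|\varphi_0\|_\infty<1$.

**(A5)** The control bounds are constants with $\underline u_i\le0<\overline u_i$, $i=1,2$.

**(A6)** $\widehat\varphi\in(-1,1)$ satisfies $G''(\widehat\varphi)>0$ and $G'(v)\ne G'(\widehat\varphi)$ for all $v\in(-1,1)\setminus\{\widehat\varphi\}$.

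**Remark 2.1.** Assumption (A6) is what we mean by a target outside the bistable range. For (1.7), it holds for all $\widehat\varphi$ close to $-1$, because $G''\to+\infty$ and $G'\to-\infty$ there. The potential may be nonconvex elsewhere. Assumption (A5) covers both nonnegative controls and the sign-changing controls of [19].

The following result is contained in [19, Thm. 2.2]; see also [5, Thm. 2.3].

**Theorem 2.2.** *For every $T>0$ and every control satisfying (1.6), system (1.2)–(1.5) has a unique solution with*

$$\mu,\sigma\in H^1(0,T;H)\cap L^2(0,T;W_0)\cap L^\infty(Q),\qquad\varphi\in H^1(0,T;V)\cap L^\infty(0,T;W_0)\cap C^0(\overline Q).$$

*These norms, and $\sup_Q(1-|\varphi|)^{-1}$, have bounds that may depend on $T$ but not on the control.*

We extend controls by zero beyond $T$, and we also admit controls satisfying (1.6) on $\Omega\times(0,\infty)$. States are then defined for all $t\ge0$.

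Put $N:=\sigma+\chi(1-\varphi)$ and $y:=(\alpha\mu+\varphi,\varphi,\sigma)$. The state system becomes

$$\partial_ty-D\Delta y=f(y)+B\mathbf u,\tag{2.1}$$

where

$$D=\begin{pmatrix}\alpha^{-1}&-\alpha^{-1}&0\\0&\beta^{-1}&0\\0&-\chi&1\end{pmatrix},\qquad f(y)=\begin{pmatrix}P(\varphi)(N-\mu)\\\beta^{-1}(\mu+\chi N-G'(\varphi))\\-P(\varphi)(N-\mu)\end{pmatrix},\qquad B\mathbf u=\begin{pmatrix}-hu_1\\0\\u_2\end{pmatrix}.$$

By (A4) and Duhamel's formula, $y$ is continuous on $\overline\Omega\times[0,\infty)$. With $\boldsymbol\ell:=(1,0,1)$, we have $\boldsymbol\ell\cdot f\equiv0$. We call $\int_\Omega\boldsymbol\ell\cdot y$ the *mass* of $y$.

For $v\in(-1,1)$, let $y_v$ be the constant equilibrium given by

$$\varphi=v,\qquad\mu=N=\mu_v:=G'(v)/(1+\chi),\tag{2.2}$$

and let $\widehat y:=y_{\widehat\varphi}$. Define

$$\varrho:=\frac{1+\alpha}{1+\chi}G''(\widehat\varphi)+1+\chi,\qquad\gamma:=\frac{b_1}{\varrho^2|\Omega|},\qquad\mathbf e:=\frac1\varrho\frac{dy_v}{dv}\Big|_{v=\widehat\varphi}.\tag{2.3}$$

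Then $f'(\widehat y)\mathbf e=0$ and $\boldsymbol\ell\cdot\mathbf e=1$, and the second component of $\mathbf e$ is $1/\varrho$.

Throughout, $z:=y-\widehat y$ and $\xi:=\varphi-\widehat\varphi$. The *excess mass* $m$ satisfies

$$m(t):=\int_\Omega\boldsymbol\ell\cdot z(t),\qquad m'=-\int_\Omega(hu_1-u_2),\qquad m_0:=m(0).\tag{2.4}$$

With the projection $\Pi w:=w-\langle\boldsymbol\ell\cdot w\rangle\mathbf e$, we decompose $z=|\Omega|^{-1}m\,\mathbf e+z^\perp$, where $z^\perp:=\Pi z$.

Testing (1.2), (1.3), (1.4) by $\mu$, $\partial_t\varphi$, $N$, respectively, gives

$$E'+\mathcal D=\int_\Omega(u_2N-hu_1\mu),\tag{2.5}$$

where

$$E:=\int_\Omega\Big(\frac\alpha2\mu^2+\frac12N^2+\frac12|\nabla\varphi|^2+G(\varphi)\Big),$$

$$\mathcal D:=\int_\Omega\Big(|\nabla\mu|^2+|\nabla N|^2+\beta|\partial_t\varphi|^2+P(\varphi)(N-\mu)^2\Big).$$

A bound on the total dose makes the estimates of Theorem 2.2 uniform in time. The proof is in the Appendix.

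**Lemma 2.3.** *For every $M>0$ there is $C_M$ such that all admissible controls with $\int_0^\infty\|\mathbf u\|_1\le M$ satisfy*

$$\sup_{\Omega\times(0,\infty)}\big(|y|+(1-|\varphi|)^{-1}\big)+\int_0^\infty\mathcal D+\sup_{t\ge1}\|y\|_{W^{2,1}_6(\Omega\times(t,t+1))}\le C_M.$$

In particular, the translates $y(t+\cdot)$, $t\ge1$, are relatively compact in $C^0([0,1];C^1(\overline\Omega)^3)$. Along convergent sequences, we may pass to the limit in the equations and in $E$.

**Lemma 2.4.** *Let $M>0$, and let $v$ be sufficiently close to $\widehat\varphi$.*

(i) *The state $y_v$ is the only uncontrolled equilibrium with its mass and with $\|\varphi\|_\infty<1$.*

(ii) *Let $\mathbf u_n$ have total dose at most $M$, and let $t_n\to\infty$. Suppose that $\int_{t_n-L}^{t_n+L}\|\mathbf u_n\|_1\to0$ for every $L$, and that $y_n(t_n)$ has the mass of $y_v$. Then $y_n(t_n)\to y_v$ uniformly.*

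(iii) *For every $\varepsilon>0$ there is $\delta>0$ such that, for controls with total dose at most $M$ and for $t\ge2$,*

$$\int_{t-1}^t(\mathcal D+\|\xi\|_2^2)\le\delta\quad\Longrightarrow\quad\|z(t)\|_\infty\le\varepsilon.$$

*Proof.* (i) By (A2) and (A6), for $v$ near $\widehat\varphi$ we have $G'<G'(v)$ on $(-1,v)$ and $G'>G'(v)$ on $(v,1)$. An equilibrium has $\mathcal D=0$. Hence $\mu=N$ is constant, and $-\Delta\varphi+G'(\varphi)=(1+\chi)\mu$.

If $\mu\ge\mu_v$, the minimum principle gives $G'(\min\varphi)\ge G'(v)$, so that $\varphi\ge v$. The mass density is $(1+\alpha)\mu+(1+\chi)\varphi-\chi$. Equality of masses therefore forces $\mu=\mu_v$ and $\varphi=v$. The case $\mu\le\mu_v$ is symmetric.

(ii) Any subsequence of $y_n(t_n+\cdot)$ has a further subsequence converging to an uncontrolled solution on $\mathbb R$. This limit obeys the bounds of Lemma 2.3 and has the mass of $y_v$. Its energy is monotone and bounded. Its translates thus accumulate, as $t\to\pm\infty$, only at solutions with $\mathcal D=0$. These are equilibria, and hence equal $y_v$. The energy is therefore constant, and the limit solution is $y_v$.

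(iii) Otherwise, a sequence of translates converges on $[-1,0]$ to a limit with $\varphi=\widehat\varphi$ and $\mu=N$, but with $z(0)\ne0$. Equation (1.3) gives $\mu=\mu_{\widehat\varphi}$, a contradiction. ∎

Let $\mathcal L:=D\Delta+f'(\widehat y)$, with Neumann conditions. It commutes with $\Pi$, and $\Pi^*w=w-\langle\mathbf e\cdot w\rangle\boldsymbol\ell$. The next lemma is also proved in the Appendix.

**Lemma 2.5.** *The kernel of $f'(\widehat y)$ is $\mathbb R\mathbf e$. There are $\lambda>0$ and $C_1\ge1$ such that, for $t>0$ and $k\in\{1,\frac74,2,\infty\}$,*

$$\|e^{t\mathcal L}\Pi w\|_\infty+\|e^{t\mathcal L^*}\Pi^*w\|_\infty\le C_1t^{-3/(2k)}e^{-\lambda t}\|w\|_k.\tag{2.6}$$

**Lemma 2.6.** *There is $\eta_0>0$ with the following property. If $\|z\|_\infty\le\eta_0$ on $[t,t']$, then*

$$\begin{aligned}\|z^\perp(t')\|_\infty\le{}&C_1e^{-\lambda(t'-t)}\|z^\perp(t)\|_\infty\\&+C\int_t^{t'}e^{-\lambda(t'-\theta)}\Big(\|z\|_\infty^2+\min_{k\in\{1,7/4,2\}}(t'-\theta)^{-\frac3{2k}}\|\mathbf u\|_k\Big)d\theta,\end{aligned}\tag{2.7}$$

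*and, for every $\delta\in(0,1]$,*

$$\sup_{[t,t']}\|z\|_\infty\le C\Big(\|z(t)\|_\infty+\delta^{1/4}\sup_{[t,t']}\|\mathbf u\|_2+\delta^{-3/2}\int_t^{t'}\|\mathbf u\|_1\Big),\tag{2.8}$$

$$\int_t^{t'}\|z\|_\infty\le C\Big(\|z(t)\|_\infty+\int_t^{t'}\big(|m|+\delta^{1/4}\|\mathbf u\|_2+\delta^{-3/2}\|\mathbf u\|_1\big)\Big).\tag{2.9}$$

*Moreover, $\sup_{[t,\infty)}\|z\|_\infty$ is arbitrarily small if $\|z(t)\|_\infty+\int_t^\infty\|\mathbf u\|_1$ is sufficiently small.*

*Proof.* Near $\widehat y$ we have $\partial_tz=\mathcal Lz+B\mathbf u+O(|z|^2)$. Thus (2.7) follows from Duhamel's formula and (2.6).

In (2.7), use $k=2$ when $t'-\theta\le\delta$, and $k=1$ otherwise. Taking suprema and using (2.4) gives (2.8). Integrating in time gives (2.9). In both cases, the quadratic term is absorbed if $\eta_0$ is small.

Finally, $\|\mathbf u\|_2$ is bounded by (1.6). Choosing $\delta$ small in (2.8) and using continuity in time proves the last assertion. ∎

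## 3 The optimal control problem

From now on, we assume (A1)–(A6) and

**(C1)** $b_1,b_3,\kappa>0$ and $b_2\ge0$.

Problem (CP) has a global minimizer [19, Sect. 3]. The word *optimal* always refers to global minimizers.

### 3.1 First-order necessary optimality conditions

For $i=1,2$ and $a\in\mathbb R$, let

$$\mathbb S_i(a):=\max\Big\{\underline u_i,\ \min\big\{\overline u_i,\ b_3^{-1}\operatorname{sign}(a)(|a|-\kappa)_+\big\}\Big\}.$$

This is the minimizer of $\frac{b_3}2v^2+\kappa|v|-av$ on $[\underline u_i,\overline u_i]$. The function $\mathbb S_i$ is nondecreasing and $b_3^{-1}$-Lipschitz, and it vanishes on $[-\kappa,\kappa]$. Put $\mathbf j:=(0,1,0)$.

**Theorem 3.1** ([19, Thm. 3.2]). *Let $\mathbf u$ be optimal, and let $\pi=(p,\beta q,r)$ solve*

$$-\partial_t\pi-D^\top\Delta\pi=f'(y)^\top\pi+b_1\xi\,\mathbf j,\qquad\partial_{\mathbf n}\pi=0,\qquad\pi(T)=b_2\xi(T)\,\mathbf j.\tag{3.1}$$

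*Then*

$$u_1=\mathbb S_1(hp),\qquad u_2=\mathbb S_2(-r).\tag{3.2}$$

System (3.1) is [19, (3.1)–(3.5)] after $\partial_tp$ has been eliminated from the first equation by means of the second. Formula (3.2) is the pointwise form of the variational inequality given there. The coefficients and data of (3.1) are continuous, so $\pi$ and $\mathbf u$ are continuous on $\overline Q$.

We decompose

$$\pi=c\,\boldsymbol\ell+\pi^\perp,\qquad c(t):=\langle\mathbf e\cdot\pi(t)\rangle,\qquad\pi^\perp:=\Pi^*\pi.$$

If $\pi^\perp$ vanished, the control would be $\mathbf U(c)$, where

$$\mathbf U(a):=(\mathbb S_1(ha),\mathbb S_2(-a))\in H^2=H\times H,\qquad a\in\mathbb R.$$

We first show that optimal states come close to the target within a time independent of $T$.

**Lemma 3.2.** *We have $\min J_T\le C(1+\kappa)$. If $m_0>0$, then for every $s\in(0,h^*)$,*

$$\min J_T\le\frac{\kappa m_0}{h^*-s}+C_s.\tag{3.3}$$

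*Here $C$ and $C_s$ are independent of $\kappa$. Moreover, for all $\kappa,\varepsilon>0$ there is $\bar t$ such that, if $T\ge\bar t$, every optimal state satisfies $\|z(t)\|_\infty\le\varepsilon$ at some time $t\le\bar t$.*

*Proof.* If $m_0>0$, apply $u_1=\overline u_1$ on $\{h>h^*-s\}$ until $m=0$, and then stop. The total dose is at most $m_0/(h^*-s)$. If $m_0<0$, use $u_2=\overline u_2$ in the same way. If $m_0=0$, use the zero control.

In each case, $z(t)\to0$ by Lemma 2.4(ii), and then $\int_0^\infty\|z\|_\infty<\infty$ by (2.9). This proves the bounds on the cost.

For optimal controls, these bounds and Lemma 2.3 control the total dose and $\int_0^T(\mathcal D+\|\xi\|_2^2)$, independently of $T$. Lemma 2.4(iii) therefore applies on one of a bounded number of initial unit intervals. ∎

### 3.2 Sparsity of controls near the target

In this subsection, we fix $\kappa_1>0$. The constants may depend on $\kappa_1$, but not on $\kappa\ge\kappa_1$.

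**Proposition 3.3.** *There are $K\ge1$ and $\eta_1>0$ with the following property. Let $\kappa\ge\kappa_1$, let $\mathbf u$ be optimal, and suppose that $\|z(t_1)\|_\infty\le\eta_1$. Then, for $t_1\le t\le t'\le T$:*

(i) *We have*

$$\|z(t')\|_\infty+\int_t^T\|\mathbf u\|_1+\|\mathbf u(t)\|_2+\|\mathbf U(c(t))\|_2\le K\|z(t)\|_\infty,\tag{3.4}$$

$$\|p(t)-c(t)\|_\infty+\|r(t)-c(t)\|_\infty+|c'(t)|+|c(T)|\le K\|z(t)\|_\infty,\tag{3.5}$$

$$|c'(t)+\gamma m(t)|\le K\big(\|z^\perp(t)\|_\infty+\|z(t)\|_\infty^2\big).\tag{3.6}$$

(ii) *If $m(t_1)=0$, then $\mathbf u=0$ on $[t_1,T]$. Otherwise, $m$ keeps its sign $\iota\in\{-1,1\}$, and $\iota u_1\ge0\ge\iota u_2$ on $[t_1,T]$. In both cases, with either sign $\iota$ in the first,*

$$\frac1K\int_t^{t'}\|z\|_\infty\le\iota\,(c(t)-c(t'))+K\|z(t)\|_\infty.\tag{3.7}$$

(iii) *We have $(t-t_1)\|z(t)\|_\infty\le C\kappa$. If $\mathbf u(t)\ne0$, then $\|z(t)\|_\infty\ge1/(CT)$.*

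*Proof. Step 1: the remaining dose.* Let $t$ be any time at which $\|z(t)\|_\infty$ is small. Consider the control that agrees with $\mathbf u$ before $t$, vanishes after $t+1$, and on $(t,t+1)$ equals

$$\Big(m(t)\Big/\int_\Omega h,\ 0\Big)\ \text{ if }m(t)\ge0,\qquad\big(0,\ -m(t)/|\Omega|\big)\ \text{ if }m(t)<0.$$

It is admissible and makes the excess mass vanish at time $t+1$. By Lemma 2.6 with $\delta=1$, the corresponding deviation $\widetilde z$ satisfies

$$\sup_{[t,\infty)}\|\widetilde z\|_\infty+\int_t^\infty\|\widetilde z\|_\infty\le C\|z(t)\|_\infty.$$

Its cost on $(t,T)$, including the terminal term, is at most $C\kappa\|z(t)\|_\infty+C\|z(t)\|_\infty^2$. Optimality gives

$$\int_t^T\|\mathbf u\|_1\le C\|z(t)\|_\infty.\tag{3.8}$$

By Lemma 2.6, we may therefore assume that $Z:=\max_{[t,T]}\|z\|_\infty$ is as small as needed.

*Step 2: the adjoint state.* Since $f'(y)^\top\boldsymbol\ell=0$ for every $y$, equation (3.1) reads

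$$-\partial_t\pi=\mathcal L^*\pi+(f'(y)-f'(\widehat y))^\top\pi^\perp+b_1\xi\,\mathbf j.$$

Apply $\Pi^*$ and use (2.6) with $k=\infty$. For $W:=\max_{[t,T]}\|\pi^\perp\|_\infty$, we obtain $W\le CZ+CZW$, and hence $W\le CZ$. Multiplying the equation by $\mathbf e$ and averaging gives

$$\Big|c'+\frac{b_1}\varrho\langle\xi\rangle\Big|\le CZ^2\quad\text{on }[t,T].\tag{3.9}$$

Thus $|p-c|$, $|r-c|$, $|c'|$ and $|c(T)|$ are all at most $K_0Z$ on $[t,T]$, for some constant $K_0$.

*Step 3: the size of the control.* Let $\Psi(a):=\int_\Omega(hU_1(a)-U_2(a))$. This function is nondecreasing, with $\Psi(0)=0$. From $0\le\mathbb S_i'\le b_3^{-1}$ we get $\int_0^a\mathbb S_i\ge\frac{b_3}2\mathbb S_i(a)^2$, and therefore

$$\int_0^a\Psi\ge\frac{b_3}2\|\mathbf U(a)\|_2^2.$$

Suppose that $c(t)>K_0Z$. The function $d:=c-K_0Z$ then has a first zero $t''\in(t,T]$. On $[t,t'']$, formulas (2.4) and (3.2) give $-m'\ge\Psi(d)\ge0$. Consequently,

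$$\int_0^{d(t)}\Psi=-\int_t^{t''}\Psi(d)\,d'\le K_0Z\,(m(t)-m(t''))\le CZ^2.$$

Hence $\|\mathbf U(d(t))\|_2\le CZ$. By Lipschitz continuity,

$$\|\mathbf U(c(t))\|_2+\|\mathbf u(t)\|_2\le CZ.$$

The case $c(t)<-K_0Z$ is symmetric, and for $|c(t)|\le K_0Z$ the bound is immediate. The same argument applies at every time in $[t,T]$.

Insert this bound and (3.8) into (2.8), with $\delta$ small. We obtain $Z\le C\|z(t)\|_\infty$. If $\eta_1$ is small, all these estimates can thus be applied at every $t\in[t_1,T]$. Since $\langle\xi\rangle=m/(\varrho|\Omega|)+O(\|z^\perp\|_\infty)$, this proves (i).

*Step 4: an integral inequality.* The vector $\mathbf j-\boldsymbol\ell/\varrho$ is orthogonal to $\mathbf e$. By Lemma 2.5, there is $\boldsymbol\zeta\in\mathbb R^3$ with

$$f'(\widehat y)^\top\boldsymbol\zeta=\frac{b_1}\varrho\Big(\mathbf j-\frac{\boldsymbol\ell}\varrho\Big).$$

Average (2.1), multiply by $\boldsymbol\zeta$, and add (3.9). The terms containing $\langle\xi\rangle$ cancel, and we find

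$$\Big|\frac d{dt}\big(c+\boldsymbol\zeta\cdot\langle z\rangle\big)+\gamma m\Big|\le C\big(\|\mathbf u\|_1+\|z\|_\infty^2\big).$$

On any interval $[t,t']$ on which $\iota m\ge0$, integration and (3.4) give

$$\gamma\int_t^{t'}|m|\le\iota(c(t)-c(t'))+C\|z(t)\|_\infty+C\eta_1\int_t^{t'}\|z\|_\infty.$$

On the other hand, (2.9) with small $\delta$, together with (3.4), yields

$$\int_t^{t'}\|z\|_\infty\le C\|z(t)\|_\infty+C\int_t^{t'}|m|.$$

For small $\eta_1$ and a larger $K$, this proves (3.7) on every such interval.

*Step 5: the sign.* Put $c_0:=\kappa_1/(2\max\{1,h^*\})$. Decrease $\eta_1$ so that $K\|z\|_\infty\le c_0/4$ on $[t_1,T]$. By (3.2) and (3.5),

$$c\ge-c_0\ \Longrightarrow\ u_1\ge0\ge u_2,\qquad c\le c_0\ \Longrightarrow\ u_1\le0\le u_2.$$

We claim that $c(t)\le-c_0$ implies $m(t)<0$. Suppose instead that $m(t)\ge0$. Since $|c(T)|\le c_0/4$, there is a first $t'>t$ with $c(t')=-c_0/2$. On $[t,t']$ we have $m'\ge0$, so $m\ge0$. Step 4 then gives $0\le-c_0/2+c_0/4$, which is false. In the same way, $c(t)\ge c_0$ implies $m(t)>0$.

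Whenever $\mathbf u(t)\ne0$, we thus have $|c(t)|>c_0$, the numbers $c(t)$ and $m(t)$ have the same sign, and the control decreases $|m|$. If $m(t_1)\ne0$, then $m$ cannot have a first zero. Indeed, such a time would be a limit of times with $\mathbf u\ne0$, so that $|c|\ge c_0$ there. This proves (ii).

*Step 6: proof of (iii).* For $a\ge4\kappa/h^*$ and for $a\le-2\kappa$, the norm $\|\mathbf U(a)\|_2$ has a positive lower bound independent of $\kappa\ge\kappa_1$. Hence (3.4) gives $|c|\le C\kappa$ if $\eta_1$ is small. By (3.4) and (3.7),

$$(t-t_1)\|z(t)\|_\infty\le K\int_{t_1}^t\|z\|_\infty\le C\kappa.$$

Finally, if $\mathbf u(t)\ne0$, then $\frac34c_0\le|c(t)-c(T)|\le K^2T\|z(t)\|_\infty$. ∎

### 3.3 The treatment time

We now state the main results. For each $T$, choose any optimal control, and let $t_T$ be its treatment time. With $A$ as in (1.10), define

$$\Lambda_T(s):=\sqrt{T^{-2}+\gamma b_3^{-1}A(s)},\qquad\Theta_T(s):=\frac1{h^*}\int_s^{h^*}\frac{ds'}{\Lambda_T(s')},\qquad0\le s\le h^*.$$

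Thus $\Theta(T)=\Theta_T(0)$. Under (H),

$$A(s)\le s^2|\{h>h^*-s\}|=o(s^2)\quad\text{as }s\searrow0.\tag{3.10}$$

Comparison with $\int ds/(T^{-1}+\delta s)$, for arbitrary $\delta>0$, shows that $\Theta(T)/\log T\to\infty$. Dominated convergence gives $\Theta(T)/T\to0$.

**Theorem 3.4** (Upper bounds). *Suppose that (A1)–(A6) and (C1) hold. There are constants $t_0\ge2$ and $C$, which may depend on $\kappa$, such that the following holds for $T\ge t_0$.*

(i) *On $[t_0,T]$ we have $\|y(t)-\widehat y\|_\infty\le C/t$. Moreover, either $u_1\ge0\ge u_2$ throughout this interval, or $u_1\le0\le u_2$ throughout.*

(ii) *If (H) fails, then $t_T\le C\log T$.*

(iii) *If (H) holds, then $\limsup_{T\to\infty}t_T/\Theta(T)\le1$.*

**Theorem 3.5** (Asymptotic law). *Suppose that (A1)–(A6), (C1) and (H) hold, and that $m_0>0$. There is $\kappa_0>0$, depending on the data but not on $T$, such that the following holds for every fixed $\kappa\ge\kappa_0$.*

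(i) *The treatment time satisfies*

$$\lim_{T\to\infty}\frac{t_T}{\Theta(T)}=1.$$

(ii) *There are $t_0,L_0>0$ such that, for all large $T$, we have $u_2=0$ and $u_1\ge0$ on $[t_0,T]$, and $u_1(t)\ne0$ for every $t\in[t_0,t_T-L_0]$.*

(iii) *There are nonincreasing functions $s_T:[t_0,T]\to[0,h^*)$ such that*

$$\Theta_T(s_T(t))=(1+o(1))\min\{t,\Theta(T)\},\tag{3.11}$$

$$\varphi(x,t)-\widehat\varphi=(1+o(1))\,\frac{\kappa\varrho}{b_1h^*}\,\Lambda_T(s_T(t)),\tag{3.12}$$

*and, for $t\le t_T$,*

$$u_1(x,t)=(1+o(1))\,\frac\kappa{b_3h^*}\Big(h(x)-h^*+(1+o(1))s_T(t)+O(T^{-1})\Big)_+.\tag{3.13}$$

*Here $o(1)\to0$ as $t\to\infty$, uniformly in $x\in\overline\Omega$ and $T\ge t$.*

(iv) *As $T\to\infty$, we have $T(\varphi(T)-\widehat\varphi)\to\kappa\varrho/(b_1h^*)$ uniformly in $\overline\Omega$.*

The functions $\Lambda_T$ and $\Theta_T$ do not involve $\kappa$, $b_2$, the initial data, the control bounds, or $P$.

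**Corollary 3.6** (Power laws). *In the situation of Theorem 3.5, suppose that $A(s)\sim as^d$ as $s\searrow0$, with $a>0$ and $d>2$. Then, with Euler's beta function $\mathrm B$,*

$$t_T\sim\frac{\mathrm B(\frac1d,\frac12-\frac1d)}{d\,h^*}\Big(\frac{b_3}{\gamma a}\Big)^{1/d}T^{1-2/d}.\tag{3.14}$$

*If $t\to\infty$ and $t/t_T\to0$, then*

$$s_T(t)\sim\Big(\frac{4b_3}{(d-2)^2(h^*)^2\gamma a\,t^2}\Big)^{\frac1{d-2}},\qquad\varphi(t)-\widehat\varphi\sim\frac{2\kappa\varrho}{(d-2)b_1(h^*)^2}\,\frac{s_T(t)}t.\tag{3.15}$$

*In particular, let $h\in C^2(\overline\Omega)$ attain its maximum only at nondegenerate interior points $x_1,\dots,x_n$. Then*

$$d=\frac72,\qquad a=\frac{64\sqrt2\,\pi}{105}\sum_{j=1}^n|\det\nabla^2h(x_j)|^{-1/2}.$$

*The treatment time is then asymptotic to a multiple of $T^{3/7}$. In the range of (3.15), $\varphi-\widehat\varphi$ decays like $t^{-7/3}$, and the treated region around each $x_j$ has diameter of order $t^{-2/3}$.*

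Let $J_\infty$ denote the functional (1.1) with $T=\infty$ and without the terminal term.

**Corollary 3.7** (Infinite horizon). *In the situation of Theorem 3.5, let $\mathbf u_\infty$ be a weak-star limit in $L^\infty(\Omega\times(0,\infty))^2$ of optimal controls with horizons $T_n\to\infty$. Then $\mathbf u_\infty$ minimizes $J_\infty$. It satisfies (3.11)–(3.13) for almost every large $t$, with $T^{-1}$ replaced by $0$ and $\Theta(T)$, $t_T$ replaced by $\infty$. In particular, $\mathbf u_\infty(t)\ne0$ for almost every large $t$.*

The proofs require three lemmas. For $\iota\in\{-1,1\}$, define the treatment threshold

$$c_\iota:=\max\{a\ge0:\mathbf U(\iota a)=0\}.$$

Call the direction $\iota$ *flat* if there is $\delta>0$ such that

$$\|\mathbf U(\iota(c_\iota+a))\|_2\ge\delta\min\{a,1\}\qquad\text{for all }a\ge0.$$

The formula for $\mathbf U$ shows that a direction is flat except in two cases:

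- $\iota=1$ and (H) holds;
- $\iota=-1$, (H) holds, $\underline u_1<0$ and $h^*>1$.

In both exceptional cases, $c_\iota=c_*:=\kappa/h^*$.

**Lemma 3.8.** *Fix $\kappa>0$. Let $\mathbf u$ be optimal, let $\|z(t_1)\|_\infty$ be sufficiently small, and suppose that $m(t_1)\ne0$ and that its sign $\iota$ is a flat direction. Then $t_T\le t_1+C\log(2+T)$.*

*Proof.* Flatness and (3.4) give $\iota c(t)\le c_\iota+C\|z(t)\|_\infty$ on $[t_1,T]$. Let $t'\ge t_1+1$ be a time with $\mathbf u(t')\ne0$. Proposition 3.3(ii) and (3.5) give $\iota c(t')\ge c_\iota-K\|z(t')\|_\infty$. Hence (3.7) yields

$$Y(t):=\int_t^{t'}\|z\|_\infty\le C\|z(t)\|_\infty=-CY'(t),\qquad t_1\le t\le t'.$$

Thus $Y$ decays exponentially. By Proposition 3.3(iii) and (3.4),

$$\frac1{CT}\le\|z(t')\|_\infty\le KY(t'-1)\le Ce^{-(t'-t_1)/C},$$

which proves the assertion. ∎

In a direction that is not flat, the control has small support. It is then small compared with the state in $L^{7/4}(\Omega)$, although it need not be so in $L^2(\Omega)$. This separates the time scales. Put

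$$\Phi(a):=\frac1{2b_3}\int_\Omega(ha-\kappa)_+^2.$$

**Lemma 3.9.** *Suppose that (H) holds, and let $\kappa\ge\kappa_1>0$. There is $\eta_2\in(0,\eta_1]$, independent of $T$ and $\kappa$, with the following property. Let $\mathbf u$ be optimal, with $\|z(t_1)\|_\infty\le\eta_2$ and $m(t_1)>0$. Let $\tau$ be the first time in $[t_1,T]$ at which $\|z^\perp\|_\infty\le m$, and put $\tau=T$ if there is none.*

(i) *We have $u_2=0$ on $[t_1,T]$, and*

$$\|z(t)\|_\infty\le Ce^{-\lambda(t-t_1)/2}\ \text{ on }[t_1,\tau],\qquad m(t)\ge m(\tau)e^{-\lambda(t-\tau)/2}\ \text{ on }[\tau,T].$$

(ii) *Fix $\kappa$, and let $o(1)$ refer to $t-\tau\to\infty$, uniformly in $T\ge t$ and in the control. For large $t-\tau$, and with a constant $K'$,*

$$m+|c(T)|=o(1),\qquad c\le c_*+o(1),\qquad\|z^\perp\|_\infty+|m'|=o(1)\,m,\tag{3.16}$$

$$u_1=b_3^{-1}(hp-\kappa)_+,\qquad\|p-c\|_\infty\le K'm,\tag{3.17}$$

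$$-c'=(1+o(1))\,\gamma m=(1+o(1))\sqrt{\gamma^2m(T)^2+2\gamma\Phi(c)}.\tag{3.18}$$

*Proof. Step 1: the support.* Let $s\in(0,h^*)$. If $c\ge\kappa/(h^*-s/2)$, then

$$hc-\kappa\ge\frac{\kappa_1s}{4h^*}\quad\text{on }\{h\ge h^*-s/4\},$$

and this set has positive measure. By (3.4), this cannot happen when $\|z(t)\|_\infty$ is below a threshold depending on $s$ but not on $\kappa\ge\kappa_1$. After decreasing that threshold, we have

$$c(t)+K\|z(t)\|_\infty\le\frac\kappa{h^*-s}.\tag{3.19}$$

We already know that $u_1\ge0\ge u_2$. By (3.5) and (3.19), $u_1(t)$ vanishes outside $\{h>h^*-s\}$. Also $u_2=0$: this is clear if $\underline u_2=0$, and otherwise it follows by taking $s<h^*-1$.

Hölder's inequality gives

$$\|\mathbf u(t)\|_{7/4}\le|\{h>h^*-s\}|^{1/14}\,\|\mathbf u(t)\|_2.$$

By (H) and (3.4), for every $t\in[t_1,T]$ we therefore have

$$\|z\|_\infty^2+\|\mathbf u\|_{7/4}+|m'|\le\omega(\|z(t)\|_\infty)\,\|z\|_\infty\quad\text{on }[t,T].\tag{3.20}$$

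Here $\omega$ is nondecreasing, tends to zero at zero, and is independent of $T$ and $\kappa$.

*Step 2: separation of the modes.* We use (2.7) with $k=7/4$, for which the singularity $(t'-\theta)^{-6/7}$ is integrable.

On $[t_1,\tau)$ we have $\|z\|_\infty\le C\|z^\perp\|_\infty$. The supremum $X$ of $e^{\lambda(t-t_1)/2}\|z^\perp(t)\|_\infty$ over this interval therefore satisfies $X\le C\eta_2+C\omega(\eta_2)X$. For small $\eta_2$, this gives the first estimate in (i).

Next, suppose that $\|z^\perp\|_\infty\le2C_1m$ on some interval $[\tau,t]$. If $\eta_2$ is small, (3.20) gives $|m'|\le\lambda m/2$ there. Thus $m(\theta)\le e^{\lambda(t-\theta)/2}m(t)$ for $\theta\in[\tau,t]$, and (2.7) yields

$$\frac{\|z^\perp(t)\|_\infty}{m(t)}\le C_1e^{-\lambda(t-\tau)/2}+C\omega(\eta_2)<2C_1.$$

By continuity, these bounds hold up to $T$ whenever $\tau<T$. This completes (i).

Now fix $\kappa$. Proposition 3.3(iii) gives $\|z(t)\|_\infty=o(1)$. Repeating the last estimate from the initial time $(t+\tau)/2$ shows that $\|z^\perp\|_\infty=o(1)m$. Together with (3.5), (3.19) and (3.20), this proves (3.16).

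We also obtain $hp-\kappa\le o(1)$. The upper control bound is therefore eventually inactive, which gives (3.17). The first equality in (3.18) follows from (3.6).

*Step 3: an approximate first integral.* Put $c^\pm:=c\pm K'm$. Then

$$-(c^\pm)'=(1+o(1))\gamma m,\qquad\Phi'(c^-)\le-m'\le\Phi'(c^+).$$

Multiply the inequalities by $\gamma m$ and integrate over $[t,T]$. Since $\Phi(c^\pm(T))=0$, we obtain

$$(1-o(1))\Phi(c^-(t))\le\frac\gamma2\big(m(t)^2-m(T)^2\big)\le(1+o(1))\Phi(c^+(t)).$$

Furthermore, $\sqrt{2b_3\Phi(a)}=\|(ha-\kappa)_+\|_2$. Since $c^+\le c_*+o(1)$, condition (H) gives

$$0\le\sqrt{\Phi(c^+)}-\sqrt{\Phi(c^-)}\le Cm\,|\{hc^+>\kappa\}|^{1/2}=o(1)\,m.$$

Hence $2\Phi(c)=\gamma(m^2-m(T)^2)+o(1)m^2$. This is the second equality in (3.18). ∎

If $m(t_1)<0$ and the direction $-1$ is not flat, the same proof applies with $(m,c,p,r,\mathbf u)$ replaced by their negatives.

The last lemma shows that, for large $\kappa$, even distant initial states enter this slow regime while a fixed amount of excess mass remains.

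**Lemma 3.10.** *Suppose that (H) holds and $m_0>0$, and let $\eta_2$ correspond to $\kappa_1=1$. There are $m_1>0$ and $\kappa_0\ge1$ with the following property. For each $\kappa\ge\kappa_0$ there is $\bar t$ such that, if $T\ge\bar t$, every optimal state satisfies*

$$\|z(t_1)\|_\infty\le\eta_2,\qquad\|z^\perp(t_1)\|_\infty\le m(t_1)=m_1\tag{3.21}$$

*at some time $t_1\le\bar t$.*

*Proof.* Choose $v>\widehat\varphi$ close to $\widehat\varphi$, and put $m_1:=|\Omega|\,\boldsymbol\ell\cdot(y_v-\widehat y)$. Since $\Pi(y_v-\widehat y)=O(m_1^2)$, we can arrange that Lemma 2.4 applies and that

$$0<m_1<m_0,\qquad\|y_v-\widehat y\|_\infty<\eta_2,\qquad\|\Pi(y_v-\widehat y)\|_\infty<m_1.$$

For $\kappa\ge1$, Lemma 3.2 bounds the total dose independently of $\kappa$ and $T$. It also provides $\bar t(\kappa)$ such that, if $T\ge\bar t(\kappa)$, then $|m(t')|\le\min\{m_1,1/\kappa\}$ for some $t'\le\bar t(\kappa)$. Let $t_1\le t'$ be the first time at which $m=m_1$. It suffices to prove that $y(t_1)\to y_v$ uniformly, along any sequence of such optimal controls with $\kappa\to\infty$.

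By (2.4) and (3.3), for every $s\in(0,h^*)$,

$$\int_0^{t'}\!\!\int_\Omega\big[(h^*|u_1|-hu_1)+(h^*|u_2|+u_2)\big]\le\frac{sm_0}{h^*-s}+\frac{h^*C_s+1}\kappa.$$

The first integrand is at least $(h^*-h)|u_1|$. By (H), the second is at least a positive multiple of $|u_2|$. Hence both integrals tend to zero as $\kappa\to\infty$.

The controls are uniformly bounded, and $|\{h>h^*-s\}|\to0$ as $s\searrow0$. It follows that $\int_I\|\mathbf u\|_1\to0$, uniformly over intervals $I\subset(0,t_1)$ of length at most one. Since $m$ falls by $m_0-m_1$ before $t_1$, we also have $t_1\to\infty$. Replace the controls by zero after $t_1$, and apply Lemma 2.4(ii). ∎

*Proof of Theorem 3.4.* Fix $\kappa$ and take $\kappa_1=\kappa$. By Lemma 3.2, there is a time $t_1$, bounded independently of large $T$, at which $z$ is small enough for Proposition 3.3 and Lemmas 3.8 and 3.9. Proposition 3.3 proves (i).

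If $m(t_1)=0$, then $t_T\le t_1$. If the sign of $m(t_1)$ is a flat direction, Lemma 3.8 gives $t_T\le C\log T$. This proves (ii). Since $\log T=o(\Theta(T))$ under (H), it remains to prove (iii) in a direction that is not flat. By symmetry, we assume $m(t_1)>0$.

Let $\tau$ be as in Lemma 3.9. Part (i) of that lemma, (3.4) and Proposition 3.3(iii) give $\min\{\tau,t_T\}\le C\log T$. We may thus assume that $\tau\le C\log T$.

Let $\varepsilon>0$ be small. Choose $L_\varepsilon$ so that (3.16)–(3.18) hold for $t\ge\tau_\varepsilon:=\tau+L_\varepsilon$, with all $o(1)$ terms at most $\varepsilon$ in modulus. Take $T$ so large that $\tau_\varepsilon\le\varepsilon T$. On $[\tau_\varepsilon,T]$ we have $-c'\ge\gamma m/2>0$, and $c(T)<c_*$. Let $t_*$ be the first time in this interval at which $c\le c_*$.

Put $L:=1+4K'/\gamma$. For $t\ge t_*+L$, monotonicity of $m$ gives $c(t)\le c_*-\frac{\gamma L}2m(t)$. For $\tau_\varepsilon\le t\le t_*-L$, we have $m(t+L)\ge m(t)/2$ if $\varepsilon$ is small, and hence $c(t)\ge c_*+\frac{\gamma L}4m(t)$. By (3.17),

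$$\mathbf u(t)=0\ \text{ for }t\ge t_*+L,\qquad\mathbf u(t)\ne0\ \text{ for }\tau_\varepsilon\le t\le t_*-L.\tag{3.22}$$

If $t_*=\tau_\varepsilon$, this gives $t_T\le C\log T+L_\varepsilon+L$.

Suppose now that $t_*>\tau_\varepsilon$. Integrate (3.18) over $[t_*,T]$, where $\Phi(c)=0$, and over $[\tau_\varepsilon,t_*]$, where $c$ decreases by at most $\varepsilon$. We obtain

$$\gamma m(T)(T-t_*)=c_*+O(\varepsilon),\qquad\gamma m(T)(t_*-\tau_\varepsilon)=O(\varepsilon).$$

Therefore $\gamma m(T)T=c_*+O(\varepsilon)$. Define

$$s_T(t):=h^*-\frac\kappa{\max\{c(t),c_*\}}.$$

Then $2b_3\Phi(c)=c^2A(s_T)$, and (3.18) becomes

$$\gamma m=(1+O(\varepsilon))\,c_*\Lambda_T(s_T)\quad\text{on }[\tau_\varepsilon,T].\tag{3.23}$$

On $(\tau_\varepsilon,t_*)$, it follows that $-s_T'=-\kappa c^{-2}c'=(1+O(\varepsilon))h^*\Lambda_T(s_T)$. Separation of variables gives

$$\Theta_T(s_T(t))-\Theta_T(s_T(\tau_\varepsilon))=(1+O(\varepsilon))(t-\tau_\varepsilon),\qquad\tau_\varepsilon\le t\le t_*.\tag{3.24}$$

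Take $t=t_*$ and use (3.22). In either case,

$$t_T\le C\log T+L_\varepsilon+L+(1+O(\varepsilon))\Theta(T).$$

Dividing by $\Theta(T)$, and letting first $T\to\infty$ and then $\varepsilon\to0$, proves (iii). ∎

*Proof of Theorem 3.5.* Take $\kappa_0$, $m_1$ and $t_1$ from Lemma 3.10, and fix $\kappa\ge\kappa_0$. Lemma 3.9 applies with $\tau=t_1\le\bar t$. We keep the notation of the preceding proof.

By Lemma 3.9(i) and Proposition 3.3(iii),

$$m(\tau_\varepsilon)\ge m_1e^{-\lambda L_\varepsilon/2},\qquad m(T)\le C/T.$$

Thus (3.18) bounds $\Phi(c(\tau_\varepsilon))$ from below by a positive number independent of large $T$. It follows that $t_*>\tau_\varepsilon$ and that $s_T(\tau_\varepsilon)$ is bounded away from zero. In particular, $\Theta_T(s_T(\tau_\varepsilon))\le C_\varepsilon$, and (3.24) gives

$$|\Theta_T(s_T(t))-t|\le C\varepsilon t+C_\varepsilon,\qquad\tau_\varepsilon\le t\le t_*.$$

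Taking $t=t_*$ shows that $t_*\sim\Theta(T)$. By (3.22), $|t_T-t_*|\le L$. This proves (i). Assertion (ii) follows from (3.22) with one fixed small $\varepsilon$ and with $L_0=2L$.

Since $s_T=0$ after $t_*$, the last estimate also proves (3.11). By (3.16), $\xi=(1+o(1))m/(\varrho|\Omega|)$ uniformly in $x$. Combining this with (3.23) gives (3.12), and $t=T$ gives (iv).

It remains to prove (3.13). For $t_*\le t\le t_T$, we have $c=c_*+O(m)$, because $t-t_*\le L$. Hence, for all large $t\le t_T$,

$$hp-\kappa=\max\{c,c_*\}\big(h-h^*+s_T+O(m)\big).$$

By (3.23) and (3.10), $m=O(T^{-1})+o(1)s_T$. Now use (3.17) and $\max\{c,c_*\}=c_*+o(1)$. ∎

*Proof of Corollary 3.6.* Substitute $s=\bar s\,w$ in $\Theta_T$, where $\bar s:=(b_3/(\gamma aT^2))^{1/d}$. Since $A(s)\ge s^d/C$ on $[0,h^*]$, dominated convergence gives

$$\Theta(T)\sim\frac{T\bar s}{h^*}\int_0^\infty\frac{dw}{\sqrt{1+w^d}}.$$

This proves (3.14).

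If $t\to\infty$ and $t/t_T\to0$, the same substitution and (3.11) show that $s_T(t)\to0$ and $s_T(t)/\bar s\to\infty$. Therefore

$$\Lambda_T(s_T)\sim\sqrt{\gamma a/b_3}\;s_T^{d/2},\qquad t\sim\frac{2s_T}{(d-2)h^*\Lambda_T(s_T)}.$$

Together with (3.12), this gives (3.15).

Near a nondegenerate interior maximum $x_j$, Taylor's formula shows that the contribution to $A(s)$ is asymptotic to

$$|\det\nabla^2h(x_j)|^{-1/2}(2s)^{3/2}s^2\cdot4\pi\int_0^1(1-w^2)^2w^2\,dw.$$

The last integral equals $8/105$. The assertion on the treated region follows from (3.13), since $T^{-1}=o(s_T)$ in this range. ∎

*Proof of Corollary 3.7.* By Theorem 2.2, Lemma 2.3 and compactness, the states converge to the state of $\mathbf u_\infty$. The convergence holds in $L^2$ on bounded time intervals, and locally uniformly for $t\ge1$.

Let $\mathbf v$ be admissible with $J_\infty(\mathbf v)<\infty$. Its state tends to $\widehat y$ by Lemmas 2.3 and 2.4(iii), so $J_{T_n}(\mathbf v)\to J_\infty(\mathbf v)$. Lower semicontinuity on bounded intervals gives

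$$J_\infty(\mathbf u_\infty)\le\liminf_{n\to\infty}\min J_{T_n}\le J_\infty(\mathbf v).$$

By Helly's theorem, a subsequence of the monotone functions $s_{T_n}$ converges pointwise to some $s_\infty$. Since $\Theta_\infty(0)=\infty$, relation (3.11) forces $s_\infty(t)>0$ for large $t$. Relations (3.11) and (3.12) then pass to the limit. So do the two-sided pointwise bounds expressed by (3.13), upon testing with nonnegative functions. The lower bound is positive near the maximum points of $h$. ∎

**Remark 3.11.** The phenomenon occurs for every $\kappa>0$. Take $\kappa_1=\kappa$, and suppose that the initial state satisfies $\|z(0)\|_\infty\le\eta_2$ and $\|z^\perp(0)\|_\infty\le m_0$, with $m_0>0$. Then (3.21) holds with $t_1=0$ and $m_1=m_0$. Under (H), the proof of Theorem 3.5 applies unchanged. This local version uses only the first condition in (A6).

For general initial data, we do not determine the smallest possible $\kappa_0$, and for $\kappa<\kappa_0$ we claim only the bounds of Theorem 3.4. The order of the limits matters as well: $\kappa$ is fixed before $T\to\infty$.

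## 4 Appendix

Here we prove the two auxiliary results of Section 2.

*Proof of Lemma 2.3.* By Poincaré's inequality, the right-hand side of (2.5) is at most

$$C\|\mathbf u\|_1(|\langle\mu\rangle|+|\langle N\rangle|)+C\|\mathbf u\|_2(\|\nabla\mu\|_2+\|\nabla N\|_2).$$

We have $\|\mathbf u\|_2^2\le C\|\mathbf u\|_1$, and $G$ is bounded from below on $(-1,1)$. Therefore

$$E'+\tfrac12\mathcal D\le C\|\mathbf u\|_1(E+C).$$

Gronwall's lemma bounds $E$ and $\int_0^\infty\mathcal D$ in terms of $M$. Hence $\mu$ and $\sigma$ are bounded in $L^\infty(I;H)\cap L^2(I;V)$, uniformly over unit intervals $I$. By interpolation, they are bounded in $L^k(\Omega\times I)$ with $k=10/3$.

Put $g:=\mu+\chi\sigma-F_2'(\varphi)$ and $R(v):=\int_0^v|F_1'|^{k-2}F_1'$. Since $F_1'$ is nondecreasing and $F_1'(0)=0$, we have $0\le R\le1+|F_1'|^k$ on $(-1,1)$. Testing (1.3) by $R'(\varphi)$ is justified by Theorem 2.2 and gives

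$$\beta\frac d{dt}\int_\Omega R(\varphi)+\frac14\int_\Omega R(\varphi)+\frac14\|F_1'(\varphi)\|_k^k\le C(1+\|g\|_k^k).$$

It follows that $\int_\Omega R(\varphi)$ is bounded, and that $F_1'(\varphi)$ is bounded in $L^k(\Omega\times I)$, uniformly in $I$.

We next use maximal $L^k$ regularity for the Neumann heat equation [12, Ch. IV], with cut-off functions in time. Away from $t=0$, equation (1.3) bounds $\partial_t\varphi$ and $\Delta\varphi$ in $L^k(\Omega\times I)$. Equations (1.2) and (1.4) then bound $\mu$ and $\sigma$ in $W^{2,1}_k(\Omega\times I)$. This space embeds in $L^\infty$, because $k>5/2$. Near $t=0$ we use Theorem 2.2. Thus $g$ is bounded on $\Omega\times(0,\infty)$.

Choose $v^*\in(\|\varphi_0\|_\infty,1)$ with $\pm F_1'(\pm v^*)\ge\sup|g|$. The comparison principle for (1.3) gives $|\varphi|\le v^*$. Repeating the maximal regularity argument with $k=6$ completes the proof. ∎

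*Proof of Lemma 2.5.* Let $0=\nu_0<\nu_1\le\cdots$ be the Neumann eigenvalues of $-\Delta$. On the $j$th mode, $\mathcal L$ acts as the matrix $L_j=-\nu_jD+f'(\widehat y)$. Denote the corresponding perturbations of $(\mu,\varphi,N)$ by $(a,b,n)$. Since $N=\mu$ at $\widehat y$, they satisfy

$$\begin{aligned}\alpha a'+b'+\nu_ja&=P(\widehat\varphi)(n-a),\\\beta b'+(\nu_j+G''(\widehat\varphi))b&=a+\chi n,\\n'+\chi b'+\nu_jn&=-P(\widehat\varphi)(n-a).\end{aligned}$$

Consequently,

$$\frac12\frac d{dt}\big(\alpha a^2+n^2+(\nu_j+G''(\widehat\varphi))b^2\big)=-\nu_j(a^2+n^2)-\beta|b'|^2-P(\widehat\varphi)(n-a)^2.$$

The quadratic form on the left is positive definite. A solution without dissipation is zero if $j\ge1$, and corresponds to a constant multiple of $\mathbf e$ if $j=0$. This identifies the kernel of $L_0=f'(\widehat y)$.

By LaSalle's principle, each $L_j$ with $j\ge1$ is exponentially stable, and so is $L_0$ on the invariant plane $\boldsymbol\ell^\perp$. Since $D$ has positive eigenvalues, we also have $|e^{tL_j}|\le Ce^{(C-\nu_j/C)t}$. The decay is therefore uniform in $j$. Hence $e^{t\mathcal L}\Pi$ and its adjoint decay exponentially on $L^2(\Omega)^3$.

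By the Jordan decomposition of $D$, the entries of $e^{tD\Delta}$ are linear combinations of operators $(t\Delta)^ie^{dt\Delta}$, with $i\le2$ and $d\in\{\alpha^{-1},\beta^{-1},1\}$. The Neumann heat semigroup has Gaussian bounds and is analytic on $L^1$ [15, Chs. 6–7]. For $t\le1$, these operators are thus uniformly bounded on every $L^k$, and they map $L^k$ to $L^\infty$ with norm at most $Ct^{-3/(2k)}$.

For $k>3/2$, Duhamel's formula transfers these bounds to the bounded perturbations $\mathcal L$ and $\mathcal L^*$. Duality gives the $L^1$ to $L^2$ bound, and composition gives the case $k=1$. For $t\ge1$, combine the short-time bounds from $L^1$ to $L^2$ and from $L^2$ to $L^\infty$ with the decay on $L^2$. Decreasing $\lambda$ if necessary yields (2.6). ∎
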